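# Sharp Limits on Combining Generators of a Binary AI-Generated Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duan and Pelger (2026) correct AI-generated covariates with human labels, and gain precision by weighting several model–prompt pairs and targeting the labels. We determine how far these gains can be improved in the worst case when the covariate is binary, error rates are known and bounded away from zero and one, and a vanishing fraction of units is labeled. The lower bounds cover all design-unbiased estimators and all sequential labeling rules.

For the mean of a balanced feature, suppose that the generators have symmetric errors and signal-to-noise ratios $s_m$ with sum $S$. Under pairwise independent errors, linear weights multiply the effective number of labels by $1+S$. If any $2d$ generators err independently, we prove that the best guaranteed multiplier is asymptotic to $4^{d-1}S^d/d!$, for fixed $d$ and $S\to\infty$. With uniform labeling it is asymptotic to $S^d/d!$. Linear weights are therefore asymptotically unimprovable under pairwise independence, but lose a factor of order at least $S^{d-1}$ when $d\ge2$. Full independence permits the multiplier $\prod_m(1+s_m)$. We also obtain the sharp constant for general moments and asymmetric errors, and minimax results for correlated generators.

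**Keywords:** Generated Features, Large Language Models, Labeling Design, Limited Independence, Minimax Bounds

## 1 Introduction

A researcher who extracts a covariate from text can cheaply repeat the extraction with other models and prompts. Human labels are expensive, so it matters how many labels these repetitions can replace.

The AI-Powered Inference (AI-PI) framework of Duan and Pelger (2026) uses the repetitions in two ways. It combines the generated moments linearly, and it directs labels toward units where the combination is unreliable. Its moment estimate is unbiased however the generators err. Its optimality results compare members of this class of estimators. They do not say how precision grows with the number of generators, or how much another procedure could add.

We answer these questions for a binary feature. The answer depends on the *order of independence* of the errors, that is, on the largest $k$ for which any $k$ generators err independently. Accuracy tables and pairwise agreement rates describe orders one and two only.

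The results are simplest for the mean of a balanced feature. Let generator $m\le M$ have accuracy $\alpha_m$ in both classes, bounded away from zero and one, and put

$$s_m=\frac{(2\alpha_m-1)^2}{4\alpha_m(1-\alpha_m)},\qquad S=\sum_{m=1}^M s_m. \tag{1}$$

The *gain* of a procedure is the variance of the calibration-only estimator divided by its own variance, at the same budget and a vanishing labeling fraction. The table gives the largest gain that a design-unbiased procedure can guarantee.

| What is known besides the accuracies | Best guaranteed gain |
|---|---|
| Errors are pairwise independent, $S\to\infty$ | $(1+o(1))\,S$ |
| Errors are $2d$-wise independent, $d$ fixed, $S\to\infty$ | $(1+o(1))\,4^{d-1}S^d/d!$ |
| Errors are $k$-wise independent, $1\le k=o(M)$, all $s_m$ equal a fixed $s>0$, and the unlabeled outputs are distributed as under full independence | $(1+s)^{M/2+o(M)}$ |
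| Errors are fully independent | $\prod_m(1+s_m)$ |

We make three contributions. First, we find the sharp constant at every fixed even order, allowing unequal and asymmetric error rates and general moment functions. We also give bounds for all orders $k\ge2$, including orders that grow in proportion to the total signal. The main step constructs error distributions in which a small share of each class imitates the other class while all low-order marginals stay exactly fixed.

Second, we separate the value of weighting from the value of targeting. In the first row, AI-PI with unrestricted constant weights and uniform labeling is already asymptotically optimal. From order four onward, constant weights gain only $O(S)$ under any labeling policy. In the second row, targeting is worth a factor of exactly $4^{d-1}$ in the limit.

Third, we show what validation statistics can certify about efficiency. In the third row, the entire unlabeled distribution and every validation table of order $k$ agree with full independence. Even so, only half of the exponent in the fourth row is guaranteed. Two further results allow arbitrary correlation.

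Section 2 gives an example and Section 3 the framework. Section 4 contains the main theorems, Section 5 the extensions, and Section 6 their practical implications. Section 7 concludes, and the proofs are in the Appendix.

### 1.1 Related Literature

The closest work is Duan and Pelger (2026). Cowen-Breen et al. (2026) and Brawand et al. (2026) also combine several predictors under a budget. Zrnic and Candès (2024) target labels, and Ji, Lei, and Zrnic (2025) recalibrate predictions nonlinearly. For a given distribution, the best prediction and allocation are classical (Godambe and Joshi, 1965; Robins, Rotnitzky, and Zhao, 1994). Our Lemma 1 is a version of these facts. It uses an orthogonality argument for decision trees (O'Donnell and Servedio, 2007) and the exponential loss from boosting (Friedman, Hastie, and Tibshirani, 2000). Our contribution is to determine how large the resulting bound can be.

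Independent annotators are known to give exponentially small classification error (Gao, Lu, and Zhou, 2016). Egami and Shin (2026) use conditional independence to dispense with human labels. Here independence affects precision only and is never needed for validity. Li, Yu, and Li (2026) report effective sizes of LLM panels, including sizes based on pairwise error correlations.

Tail bounds under limited independence are standard (Schmidt, Siegel, and Srinivasan, 1995). Peled, Yadin, and Yehudayoff (2011) and Benjamini, Gurel-Gurevich, and Peled (2012) use the classical moment problem to study extremal probabilities for identically distributed $k$-wise independent bits. We borrow their use of quadrature. We also borrow the combination of duality and hypercontractivity from O'Donnell and Zhao (2018). Our problem requires two distributions to be extremal together, with unequal marginals and with the rare part of each matching the bulk of the other.

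## 2 Illustrative Example

### 2.1 Simple Setup

We estimate the mean of a balanced binary feature using twelve generators. Each has accuracy $\alpha\approx0.814$, where $(2\alpha-1)^2=13/33$, so $s_m=0.65$. If the errors are pairwise independent, optimal constant weights with uniform labeling give the gain $1+12(0.65)=8.8$.

### 2.2 Two Populations with the Same Diagnostics

In the first population, errors are fully independent. Theorem 1 shows that the best gain is $1.65^{12}\approx407$.

In the second, the generators always split ten to two, and the two dissenters are chosen uniformly. The majority is wrong with probability $\varepsilon\approx0.029$, where $(1-2\varepsilon)^2=39/44$. Let $X=\pm8$ be the number of correct outputs minus the number of incorrect ones. Then

$$\mathbb EX=12(2\alpha-1),\qquad \mathbb EX^2=64=12+132(2\alpha-1)^2.$$

By exchangeability, every accuracy is $\alpha$ and the errors are pairwise independent. However, all units now look equally reliable. The conditional variance of the feature is always $\varepsilon(1-\varepsilon)$, so Lemma 1 limits the gain to $1/[4\varepsilon(1-\varepsilon)]=8.8$.

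The two populations have identical accuracies and agreement rates. The linear estimator can be improved about 46-fold in the first and cannot be improved in the second.

## 3 Main Model and Framework

### 3.1 Problem Setup

There are $N$ i.i.d. units $(Z_i,T_i,\tilde T_i)$. Here $Z_i$ contains the outcome and the structured covariates, $T_i\in\{0,1\}$ is the true feature, and $\tilde T_i\in\{0,1\}^M$ lists the generators' *votes*. The text enters only through the votes.

Let $g(Z,T)$ be a scalar moment with $g(Z,0)$ and $g(Z,1)$ square integrable. Define

$$G=\frac1N\sum_i g(Z_i,T_i),\qquad \Delta=|g(Z,1)-g(Z,0)|,\qquad \sigma^2=\operatorname{Var}\big(g(Z,T)\mid Z,\tilde T\big).$$

A *procedure* observes all $(Z_i,\tilde T_i)$ and requests at most $n$ labels in expectation. Requests may be randomized and may depend on earlier labels. Its output $\hat G$ must be *design-unbiased*: for every data set, the mean of $\hat G$ over the randomization is $G$. This is the property that protects AI-PI from arbitrary generator errors. The risk is

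$$R=n\,\mathbb E(\hat G-G)^2 .$$

If $g$ is a coordinate of $J_{\theta_0}^{-1}g(\cdot\,;\theta_0)$ in the notation of Duan and Pelger, then the risk of AI-PI is the design-dependent part of the asymptotic variance in their Theorem 2.

A *limiting* risk is taken as $N\to\infty$ and $r=n/N\to0$, with the generators fixed. Limits in the number of generators are taken afterward.

### 3.2 Estimator and Labeling Design

Given working odds $o(Z,\tilde T)>0$, set $\mu=o/(1+o)$ and $w=\Delta\sqrt{\mu(1-\mu)}$. Draw independent labeling indicators $D_i$ with probabilities $\pi_i=\min\{1,nw_i/\sum_jw_j\}$, and use

$$\hat G=\frac1N\sum_i\Big[\hat g_i+\frac{D_i}{\pi_i}\big(g(Z_i,T_i)-\hat g_i\big)\Big],\qquad \hat g_i=\mu_ig(Z_i,1)+(1-\mu_i)g(Z_i,0). \tag{2}$$

Units with $\Delta_i=0$ need no correction. *Uniform labeling* means independent labeling with $\pi_i=r$.

**Lemma 1 (Risk bounds).**

*(a) Every procedure has $R\ge(\mathbb E\sigma)^2-r\,\mathbb E\sigma^2$. Under uniform labeling, $R\ge(1-r)\mathbb E\sigma^2$.*

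*(b) With $\ell=\Delta\,o^{1/2-T}$, the procedure above has $R\le\frac14\{(\mathbb E\ell)^2+\mathbb E\ell^2/N\}$. Under uniform labeling and any prediction $\mu\in[0,1]$, estimator (2) has $R=(1-r)\mathbb E[\Delta^2(T-\mu)^2]$.*

## 4 Efficiency Theory

### 4.1 Assumptions

**Assumption 1 (Error rates).** *The prior $q(Z)=\mathbb P(T=1\mid Z)$ lies in $(0,1)$. For a fixed $\eta>0$, the rates $p_{t,m}=\mathbb P(\tilde T_m=1\mid Z,T=t)$ lie in $[\eta,1-\eta]$. They may depend on $Z$ through finitely many strata.*

**Assumption 2 (Independence of order $k$).** *Given $(Z,T)$, any $k$ or fewer votes are independent.*

The strata may involve the outcome, so errors may be differential. Fix the law of $Z$, the prior, and the rates, and let $\mathcal C_k$ contain all laws that satisfy Assumption 2.

Within a stratum, let $\Pi_t$ be the product law with rates $p_{t,m}$. Let $\mathcal K_t$ contain the laws on $\{0,1\}^M$ whose marginals of order at most $k$ agree with those of $\Pi_t$. Equivalently, they give the same mean as $\Pi_t$ to every polynomial of degree at most $k$. Define

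$$B(P_1,P_0)=\sum_x\sqrt{P_1(x)P_0(x)},\qquad B_k=\max_{P_1\in\mathcal K_1,\,P_0\in\mathcal K_0}B(P_1,P_0).$$

With $\delta_m=p_{1,m}-p_{0,m}$ and $v_{t,m}=p_{t,m}(1-p_{t,m})$, the total signal is measured by

$$\Gamma=\sum_m\delta_m^2,\qquad A_t=\sum_m\frac{\delta_m^2}{v_{t,m}},\qquad\text{so that}\qquad 4\Gamma\le A_t\le\frac{\Gamma}{\eta(1-\eta)}.$$

The *benchmark* has no covariates, $q=1/2$, and $g=T-1/2$. Its *relative risk* is $4R$, whose limit is the reciprocal of the gain. The benchmark is *symmetric* if $p_{1,m}=1-p_{0,m}=\alpha_m$, in which case $A_0=A_1=4S$.

### 4.2 Minimax Risk

**Theorem 1 (Reduction to overlap).** *Under Assumption 1, the limiting minimax risk over $\mathcal C_k$ is*

$$V_k=\Big(\mathbb E\big[\Delta\sqrt{q(1-q)}\,B_k\big]\Big)^2,$$

*where $B_k$ is evaluated in the stratum of $Z$. The lower bound holds even for procedures that know the joint law. The upper bound is approached by (2), with odds constructed from the prior and the rates alone. For $k\ge M$,*

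$$B_k=\prod_m\Big(\sqrt{p_{1,m}p_{0,m}}+\sqrt{(1-p_{1,m})(1-p_{0,m})}\Big).$$

In the benchmark the limiting minimax relative risk is $B_k^2$. With symmetric, fully independent errors it equals $\prod_m(1+s_m)^{-1}$. Our main result evaluates $B_k$ at fixed even orders.

**Theorem 2 (Sharp constants).** *Fix $d\ge1$ and $\eta$. Consider any sequence of rates in $[\eta,1-\eta]$ with $\Gamma\to\infty$.*

*(a) The maximal overlap satisfies*

$$B_{2d}=(1+o(1))\,\sqrt{d!}\,\big(A_0^{-d/2}+A_1^{-d/2}\big).$$

*(b) In the symmetric benchmark, the limiting minimax relative risk over $\mathcal C_{2d}$ is*

$$(1+o(1))\,\frac{d!}{4^{d-1}S^d}.$$

*Among procedures with uniform labeling, it is $(1+o(1))\,d!/S^d$.*

The two constants come from different worst cases. Against uniform labeling, the worst errors are near-ties. A targeted design labels those heavily, so against it the worst errors are confident mistakes that look like the other class. These lie twice as far from the true class, which reduces their possible mass by $4^d$. Their squared prediction error is four times as large, leaving the factor $4^{d-1}$.

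The attaining design is simple. It uses two linear scores to sort the votes into a clear positive group, a clear negative group, and a remainder. The working likelihood ratio is constant within each group.

**Theorem 3 (Growing and odd orders).** *There is $c>0$, depending only on $\eta$, such that for all rates in $[\eta,1-\eta]$ and all $k\ge2$ with $d=\lfloor k/2\rfloor\le\Gamma$,*

$$\Big(\frac{c\,d}{\Gamma}\Big)^d\le B_k^2\le 8\Big(\frac{2d}{\Gamma}\Big)^d .$$

A fixed odd order thus has the same rate as the preceding even order. Because $B_k$ decreases in $k$, the theorem also shows that, as $\Gamma\to\infty$, a gain exponential in $\Gamma$ is guaranteed exactly when $k/\Gamma$ stays bounded away from zero.

### 4.3 Comparison with Linear Weights

Write $e_\lambda=g(Z,T)-\sum_m\lambda_mg(Z,\tilde T_m)$. At a vanishing labeling fraction, the AI-PI variance is $\mathbb E[e_\lambda^2/\rho]$, where the scaled propensity $\rho>0$ has mean one.

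**Proposition 1 (Linear weights).** *Suppose Assumptions 1 and 2 hold.*

*(a) In the symmetric benchmark with $k\ge2$, optimal unrestricted constant weights and uniform labeling have limiting relative risk $1/(1+S)$.*

*(b) If $k\ge4$, then for all weights $\lambda(Z)$ and all scaled propensities $\rho(Z,\tilde T)$,*

$$\mathbb E\Big[\frac{e_\lambda^2}{\rho}\Big]\ge\frac\eta9\Big(\mathbb E\Big[\frac{\Delta\min(q,1-q)}{1+\sqrt{A_1}}\Big]\Big)^2 .$$

Part (a) matches Theorem 2 at $d=1$, including the constant. For $d\ge2$, part (b) shows that constant weights lose a factor of order at least $S^{d-1}$ in the symmetric benchmark, at every law in $\mathcal C_{2d}$.

**Remark 1.** Proposition 3 of Duan and Pelger allows weights that depend on the labeling information. If that information includes the votes and two constant generators are added, their class contains estimators of the form (2). Our improvement is therefore over their constant-weight baseline. Our lower bounds apply to their larger class as well.

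## 5 Extensions

### 5.1 Correlated Generators

The second population in Section 2 has an analogue for any common accuracy and agreement rate.

**Proposition 2 (Agreement rates).** *In the symmetric benchmark, suppose every accuracy is $\alpha$ and every pair agrees with probability $\omega$, with no independence assumption. Put $\beta=M(2\alpha-1)$ and $c^2=M+M(M-1)(2\omega-1)$, and assume $c>1$.*

*AI-PI with weights $\beta/c^2$ and uniform labeling has limiting relative risk $1-\beta^2/c^2$. Under some law with the same statistics, every procedure has limiting relative risk at least $1-\beta^2/(c^2-1)$. If $c$ is an integer with the parity of $M$, the lower bound is $1-\beta^2/c^2$.*

### 5.2 Using the Unlabeled Distribution

A large corpus reveals the whole distribution of the votes, which can exclude the preceding worst cases. We first characterize the value of this information under arbitrary dependence.

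**Proposition 3 (Known vote distribution).** *In the benchmark, fix a law under which every vote vector has positive probability in both classes. Over all laws with the same rates and the same distribution of $\tilde T$, the limiting minimax relative risk is*

$$\Big(\min_{u\ \mathrm{affine}}\ \mathbb E\Big[\sqrt{1+u(\tilde T)^2}-(2T-1)u(\tilde T)\Big]\Big)^2 .$$

*It is attained by (2) with $\sqrt o=u+\sqrt{1+u^2}$ at a minimizer $u$.*

This applies maximum-entropy duality (Grünwald and Dawid, 2004) to the Matsushita loss (Nock and Nielsen, 2009). One convex program in $M+1$ variables determines both the prediction and the labeling policy.

Even this information does not certify the product formula.

**Theorem 4 (Half of the exponent).** *In the symmetric benchmark, let all generators have a fixed accuracy $\alpha\in(1/2,1)$, with ratio $s$ as in (1). Let $M\to\infty$ and $1\le k=o(M)$. Consider the laws in $\mathcal C_k$ under which $\tilde T$ has exactly the distribution that it has under full independence.*

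*(a) Under each such law, estimator (2) with majority-vote predictions and uniform labeling has relative risk at most $4M(1+s)^{-M/2}$.*

*(b) Under one such law, every procedure has limiting relative risk at least $(1+s)^{-M/2-o(M)}$.*

### 5.3 Confidence Intervals

Up to a constant, the lower bounds also constrain intervals built from biased estimators.

**Proposition 4 (Interval length).** *Fix a law. Consider intervals for $\mathbb Eg(Z,T)$ that use at most $n$ sequentially chosen labels in expectation. Suppose they have coverage at least $0.95$ under every law with the same distribution of $(Z,\tilde T)$. Then, under the fixed law,*

$$\liminf_{n\to\infty}\sqrt n\ \mathbb E[\mathrm{length}]\ge\mathbb E\sigma/5 .$$

At the least favorable law in Theorem 1, the right side is $\sqrt{V_k}/5$.

## 6 Practical Guidance

Accuracies and agreement rates do not reveal whether a nonlinear ensemble or a targeted design will help. What matters is how often the ensemble is confidently wrong. A pilot should therefore include units on which the generators largely agree.

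In the application of Duan and Pelger, mean agreement is 83.3% and mean accuracy is about 81%, which suggests strongly correlated errors. For binary tasks of that kind, Propositions 2 and 3 are the relevant results. Theorems 2 and 3 describe what more diverse generators could achieve. Incorrect working odds in (2) cost precision but do not bias the moment.

## 7 Conclusion

For a binary generated covariate with error rates bounded away from zero and one, independence of fixed order $2d$ guarantees a gain that grows as the $d$th power of the total signal. No design-unbiased procedure guarantees more, and we identify the leading constant. In the symmetric benchmark, linear weights are asymptotically optimal at $d=1$, and targeted labeling is worth a factor $4^{d-1}$.

Our attaining procedures take the prior and the error rates as given. We do not analyze the cost of estimating them when $M$ grows with $n$. Sharp constants at odd orders, and features with more than two values, remain open.

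## A Proofs

### A.1 Proof of Lemma 1

(a) Assume $R<\infty$ and condition on the unlabeled data. The labels are then independent, with means $\mu_i^*$. Let $D_i$ indicate that label $i$ is requested, and put $\pi_i=\mathbb ED_i$ and $\xi_i=D_i(T_i-\mu_i^*)$.

For a fixed randomization, changing $T_i$ changes neither $D_i$ nor $(1-D_i)\hat G$. It also does not change whether $i$ is requested after a given unit $j$ has been requested. Hence the $\xi_i$ are centered and orthogonal, with variances $\pi_i\mu_i^*(1-\mu_i^*)$. By design-unbiasedness,

$$\mathbb E[\hat G\xi_i]=\mathbb E[\hat G(T_i-\mu_i^*)]=\mathbb E[G(T_i-\mu_i^*)]=\pm\Delta_i\mu_i^*(1-\mu_i^*)/N .$$

Bessel's inequality gives $\operatorname{Var}\hat G\ge N^{-2}\sum_i\sigma_i^2/\pi_i$, with $0/0=0$. Design-unbiasedness also gives $\mathbb E(\hat G-G)^2=\operatorname{Var}\hat G-\operatorname{Var}G$. Therefore

$$\mathbb E(\hat G-G)^2\ge N^{-2}\sum_i\sigma_i^2(1/\pi_i-1).$$

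Now remove the conditioning. The uniform case follows at once. In general $\mathbb E\sum_i\pi_i\le n$, so Cauchy–Schwarz gives $\mathbb E\sum_i\sigma_i^2/\pi_i\ge(N\mathbb E\sigma)^2/n$.

(b) Given all the data, the mean squared error is $N^{-2}\sum_ie_i^2(1/\pi_i-1)$, where $e_i=\Delta_i(T_i-\mu_i)$. This proves the uniform formula. For the targeted design, units with $\pi_i=1$ contribute zero. Thus $n$ times the mean squared error is at most the product of the sample means of $w$ and $e^2/w$. Checking $T=0$ and $T=1$ gives $w+e^2/w=\ell$. The product is therefore at most one quarter of the squared sample mean of $\ell$. Take expectations. ∎

### A.2 Proof of Theorem 1

Let $P_t$ be the law of the votes given $Z$ and $T=t$. Bayes' rule gives

$$\mathbb E[\sigma\mid Z]=\Delta\sqrt{q(1-q)}\,B(P_1,P_0). \tag{A.1}$$

Choose a maximizing pair in each stratum and apply Lemma 1(a). This proves the lower bound.

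Pointwise minimization shows that $B(P_1,P_0)=\inf_{f>0}\frac12(\mathbb E_{P_1}f+\mathbb E_{P_0}f^{-1})$. The objective is continuous, convex in $f$, and affine on the compact convex set $\mathcal K_1\times\mathcal K_0$. The minimax theorem yields

$$B_k=\inf_{f>0}\ \max_{P_1,P_0}\ \tfrac12\big(\mathbb E_{P_1}f+\mathbb E_{P_0}f^{-1}\big). \tag{A.2}$$

In each stratum take $f$ within $\epsilon$ of the infimum, and set $o=q/[(1-q)f^2]$. For every law in $\mathcal C_k$,

$$\mathbb E[\ell\mid Z]=\Delta\sqrt{q(1-q)}\,\big(\mathbb E_{P_1}f+\mathbb E_{P_0}f^{-1}\big)\le2\Delta\sqrt{q(1-q)}\,(B_k+\epsilon).$$

Also $\mathbb E[\ell^2\mid Z]\le\Delta^2\max_x\{f^2+f^{-2}\}$. Apply Lemma 1(b), then let $N\to\infty$ and $\epsilon\to0$. For $k\ge M$ we have $\mathcal K_t=\{\Pi_t\}$, and the overlap factorizes. ∎

### A.3 Constructing Laws with Prescribed Marginals

Let $\Pi$ be a product law with rates $p_m\in[\eta,1-\eta]$, and put $\chi_m=(x_m-p_m)/\sqrt{p_m(1-p_m)}$. The products $\chi_I=\prod_{m\in I}\chi_m$ form an orthonormal basis of $L^2(\Pi)$. For a vector $b$, write $b^I=\prod_{m\in I}b_m$.

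We use the following hypercontractive inequality (O'Donnell, 2014, Chapter 10): a polynomial $F$ of degree at most $k$ satisfies $\|F\|_4\le(\sqrt3\,\eta^{-1/4})^k\|F\|_2$ under $\Pi$. Hölder's inequality gives $\|F\|_2^3\le\|F\|_1\|F\|_4^2$, and hence

$$\|F\|_2\le\kappa^k\|F\|_1,\qquad\kappa=3/\sqrt\eta. \tag{A.3}$$

**Lemma A.1 (Bounded correction).** *Let $\Lambda$ be a linear functional on polynomials of degree at most $k$, with $|\Lambda(F)|\le\tau\|F\|_2$. There is a function $h$ with $\|h\|_\infty\le\kappa^k\tau$ and $\mathbb E_\Pi[hF]=\Lambda(F)$ for all such $F$.*

*Proof.* By (A.3), $\Lambda$ has norm at most $\kappa^k\tau$ on a subspace of $L^1(\Pi)$. Extend it by the Hahn–Banach theorem and represent the extension by $h$. ∎

Let $H_j$ be the monic Hermite polynomials and let $\mathsf N$ be standard normal, so that $\mathbb EH_j(\mathsf N)^2=j!$. Fix $d\ge1$ and $\gamma\in(0,1)$. There is a bounded continuous $\psi$ with $\inf\psi>0$ such that the numbers $\psi_j=\mathbb E[\psi(\mathsf N)H_j(\mathsf N)]$ satisfy

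$$\psi_0=1,\qquad\psi_1=\dots=\psi_{2d-1}=0,\qquad\psi_{2d}=-\gamma\,d!. \tag{A.4}$$

To construct it, let $Q$ follow the Gauss quadrature law on the zeros of $H_d$. This law matches the normal moments through degree $2d-1$. The Hermite expansion of $H_d^2$ has top term $H_{2d}$ and constant term $d!$. Since $H_d(Q)=0$, it follows that $\mathbb EH_{2d}(Q)=-d!$.

For $\varrho\in(0,1)$ and independent $\mathsf N$, the variable $\varrho Q+\sqrt{1-\varrho^2}\,\mathsf N$ has Hermite moments $\varrho^j\mathbb EH_j(Q)$. Its density $\phi$ relative to the standard normal law is bounded and continuous. Take $\psi=1-\varrho+\varrho\phi$ with $\varrho^{2d+1}=\gamma$.

**Lemma A.2 (Hiding one class in another).** *Consider a sequence of pairs of product laws $\Pi,\Pi'$ with rates in $[\eta,1-\eta]$. Put $b_m=\mathbb E_{\Pi'}\chi_m$, suppose $A=\|b\|^2\to\infty$, and let $U=\sum_mb_m\chi_m/\sqrt A$. Let $w\ge0$ be uniformly bounded with $\mathbb E_{\Pi'}w\to1$. Then there are functions $h$ with $\|h\|_\infty\to0$ such that, eventually,*

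$$P=\big(\psi(U)+h\big)\,\Pi+\frac{\gamma\,d!}{A^d}\,w\,\Pi'$$

*is a probability law with the same marginals of order $2d$ as $\Pi$.*

*Proof.* Let $u=b/\sqrt A$ and $E_j=\sum_{|I|=j}u^I\chi_I$, so $\|E_j\|_2\le1$. Below, $F$ has degree at most $2d$ and $\|F\|_2\le1$. All error terms are uniform in $F$.

*Step 1 (the bulk).* The $b_m$ and $\chi_m$ are bounded, so $\max_m|u_m|\to0$. Under $\Pi$, $U$ therefore converges in law to $\mathsf N$. By Hoeffding's inequality, each of its moments is bounded.

Consider the power sums $\sum_m(u_m\chi_m)^j$. The first is $U$. The second is bounded and tends to one in probability. Each later one tends to zero uniformly. By Newton's identities, $j!E_j$ is a fixed polynomial in these sums. At the values $(U,1,0,\dots)$ this polynomial equals $H_j(U)$, as the generating function $e^{zU-z^2/2}$ shows. Hence $\|H_j(U)-j!E_j\|_2\to0$ for each $j$.

Let $\psi^{(J)}=\sum_{j\le J}\psi_jH_j/j!$ with $J\ge2d$. The norm $\|\psi(U)-\psi^{(J)}(U)\|_2$ converges to its Gaussian counterpart, which tends to zero as $J\to\infty$. Since $F$ is orthogonal to $E_j$ for $j>2d$, (A.4) gives

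$$\mathbb E_\Pi[\psi(U)F]=\mathbb E_\Pi F-\gamma\,d!\,\langle F,E_{2d}\rangle+o(1). \tag{A.5}$$

*Step 2 (the hidden part).* Write $F=\sum_I\hat F_I\chi_I$. Then

$$\mathbb E_{\Pi'}F=\sum_I\hat F_Ib^I=\sum_{j\le2d}A^{j/2}\langle F,E_j\rangle=A^d\big(\langle F,E_{2d}\rangle+o(1)\big).$$

We have $\chi_m=a_m\chi_m'+b_m$, where $\chi_m'$ is standardized under $\Pi'$ and $a_m$ is bounded. The coefficient of $\chi'_{I'}$ in $F$ is $a^{I'}\sum_{I\supseteq I'}\hat F_Ib^{I\setminus I'}$. For $I'\ne\emptyset$, Cauchy–Schwarz bounds its square by

$$(a^{I'})^2\Big(\sum_{j\le2d-1}A^j/j!\Big)\sum_{I\supseteq I'}\hat F_I^2 .$$

Each $I$ has at most $4^d$ subsets, so $\operatorname{Var}_{\Pi'}F=O(A^{2d-1})$. As $w$ is bounded,

$$A^{-d}\,\mathbb E_{\Pi'}[wF]=\langle F,E_{2d}\rangle+o(1). \tag{A.6}$$

*Step 3 (exact correction).* By (A.5) and (A.6), the functional

$$\Lambda(F)=\mathbb E_\Pi F-\mathbb E_\Pi[\psi(U)F]-\gamma\,d!\,A^{-d}\,\mathbb E_{\Pi'}[wF]$$

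has norm $o(1)$. Take $h$ from Lemma A.1. Then $P$ and $\Pi$ agree on all polynomials of degree at most $2d$, including constants. Since $\inf\psi>0$, $P$ is eventually nonnegative. ∎

### A.4 Proof of Theorem 2

Put $\varepsilon_t=d!/A_t^d$ and $\zeta=\Gamma^{-1/8}$. Define the scores

$$L_t(x)=\sum_m\frac{\delta_m(x_m-p_{0,m})}{v_{t,m}A_t},\qquad U_t=\sqrt{A_t}\,(L_t-t),\qquad t\in\{0,1\}.$$

Both $L_0$ and $L_1$ have mean zero in class 0 and mean one in class 1. Their squared coefficients sum to $O(1/\Gamma)$. By Hoeffding's inequality, their central moments of order $2d$ are $O(\Gamma^{-d})$ under $\Pi_0$ and $\Pi_1$, and thus throughout $\mathcal K_0$ and $\mathcal K_1$.

Under $\Pi_t$, $U_t$ is asymptotically standard normal with bounded moments. The polynomial $H_d(U_t)^2$ has degree $2d$, so its mean is the same for all $P_t\in\mathcal K_t$ and tends to $d!$. Since $H_d(y)/y^d\to1$ as $|y|\to\infty$ and $\zeta\sqrt{A_t}\to\infty$, uniformly over $\mathcal K_t$,

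$$\mathbb E_{P_t}\big[(L_t-t)^{2d}\,\mathbf 1\{|L_t-t|\ge\zeta\}\big]\le(1+o(1))\,\varepsilon_t. \tag{A.7}$$

*Upper bound in (a).* Let

$$\mathcal R_0=\{L_0\le\zeta,\ L_1\le\zeta\},\qquad\mathcal R_1=\{L_0\ge1-\zeta,\ L_1\ge1-\zeta\}.$$

These sets are eventually disjoint. By (A.7), $P_t(\mathcal R_{1-t})\le(1+o(1))\varepsilon_t$. By Markov's inequality, $P_t(\mathcal R_t^c)=O((\zeta^2\Gamma)^{-d})=O(\Gamma^{-3d/4})$.

Set $f=\sqrt{\varepsilon_0}$ on $\mathcal R_1$, $f=1/\sqrt{\varepsilon_1}$ on $\mathcal R_0$, and $f=1$ elsewhere. Then

$$\mathbb E_{P_1}f\le\sqrt{\varepsilon_0}+(1+o(1))\sqrt{\varepsilon_1}+O(\Gamma^{-3d/4}).$$

The same bound holds for $\mathbb E_{P_0}f^{-1}$ with the indices exchanged. Each $\sqrt{\varepsilon_t}$ has order $\Gamma^{-d/2}$, so (A.2) gives $B_{2d}\le(1+o(1))(\sqrt{\varepsilon_0}+\sqrt{\varepsilon_1})$.

*Lower bound in (a).* Let $w_t$ be the function $\psi(U)$ that Lemma A.2 attaches to $(\Pi,\Pi')=(\Pi_t,\Pi_{1-t})$. For this pair $A=A_t$. The function $w_t$ is bounded, and $\mathbb E_{\Pi_t}w_t\to1$. Apply the lemma with $w=w_{1-t}$. Since $\inf\psi>0$, we obtain $P_t\in\mathcal K_t$ such that, pointwise,

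$$P_t\ge(1-o(1))\,w_t\Pi_t+\gamma\varepsilon_t\,w_{1-t}\Pi_{1-t}.$$

For either $t$, it follows that $\sqrt{P_1P_0}\ge(1-o(1))\sqrt{\gamma\varepsilon_{1-t}}\;w_t\Pi_t$. Sum this inequality over $\mathcal R_t$, whose $\Pi_t$-probability tends to one, and add the two sums. The result is

$$B(P_1,P_0)\ge(1-o(1))\sqrt\gamma\,(\sqrt{\varepsilon_0}+\sqrt{\varepsilon_1}).$$

Since $\gamma<1$ was arbitrary, (a) follows.

*Part (b).* The first formula follows from (a), Theorem 1, and $A_0=A_1=4S$.

For uniform labeling, apply Lemma A.2 to each $\Pi_t$, with $w=1$ and $\Pi'$ the uniform law on the cube. Here $A=S$, so both resulting laws dominate $\gamma\,d!\,S^{-d}\,\Pi'$. Thus

$$4\mathbb E\sigma^2=\sum_x\frac{2P_1(x)P_0(x)}{P_1(x)+P_0(x)}\ge\sum_x\min\{P_1(x),P_0(x)\}\ge\frac{\gamma\,d!}{S^d}.$$

Lemma 1(a) gives the lower bound on letting $\gamma\uparrow1$.

For the upper bound, write $L=L_0=L_1$. Predict $\mu=0$ if $L<\zeta$, predict $\mu=1$ if $L>1-\zeta$, and otherwise predict $\mu=L^d/[L^d+(1-L)^d]$. The last denominator is at least $2^{1-d}$. In all three cases, for $t\in\{0,1\}$,

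$$|\mu-t|\le(1-\zeta)^{-d}\,2^{d-1}\,|L-t|^d\,\mathbf 1\{|L-t|\ge\zeta\}.$$

By (A.7), $4\mathbb E(T-\mu)^2\le(1+o(1))\,4^dd!/(4S)^d$. Apply Lemma 1(b). ∎

### A.5 Proof of Theorem 3

*Upper bound.* The class means of $\sum_m\delta_mx_m$ differ by $\Gamma$. Under either product law, Hoeffding's inequality bounds the probability of a deviation larger than $y$ by $2e^{-2y^2/\Gamma}$. Integrating, the central moment of order $2d$ is at most $2\,d!\,(\Gamma/2)^d$. This moment is unchanged on $\mathcal K_t$.

By Markov's inequality, thresholding at the midpoint errs with probability at most $\varepsilon=2\,d!\,(2/\Gamma)^d$ in each class. Cauchy–Schwarz on the two sides of the threshold gives $B\le2\sqrt\varepsilon$. Finally, $d!\le d^d$.

*Lower bound.* Work in the basis of $\Pi_1$ and put $b_m=-\delta_m/\sqrt{v_{1,m}}$. Let $\Pi''$ be the product law with rates $p_{1,m}+\eta\delta_m\in[0,1]$. The positive measure $\nu=\Pi_0+\eta^{-2d-1}\Pi''$ satisfies

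$$\int\chi_I\,d\nu=b^I\big(1+(-1)^{|I|}\eta^{|I|-2d-1}\big).$$

This vanishes when $|I|=2d+1$. Since $A_1\ge2d$,

$$\sum_{|I|\le2d}(b^I)^2\le\sum_{j\le2d}\frac{A_1^j}{j!}\le\Big(\frac{eA_1}{2d}\Big)^{2d}.$$

Lemma A.1 therefore supplies $h$ such that $h\Pi_1$ and $\nu$ agree through degree $2d+1$, with

$$\|h\|_\infty\le2(\kappa/\eta)^{2d+1}\Big(\frac{eA_1}{2d}\Big)^d\le\Big(\frac{\Gamma}{c\,d}\Big)^d$$

for a suitable $c=c(\eta)$. Put $\varepsilon=(cd/\Gamma)^d$. Then $P_1=(1-\varepsilon h)\Pi_1+\varepsilon\nu$ belongs to $\mathcal K_1$ and dominates $\varepsilon\Pi_0$. Hence $B(P_1,\Pi_0)\ge\sqrt\varepsilon$. ∎

### A.6 Proof of Proposition 1

(a) Let $X_m=(2T-1)(2\tilde T_m-1)$. These variables are uncorrelated, with means $a_m=2\alpha_m-1$. The limiting relative risk is

$$\mathbb E\Big(1-\sum_m\lambda_mX_m\Big)^2=\Big(1-\sum_m\lambda_ma_m\Big)^2+\sum_m\lambda_m^2(1-a_m^2).$$

Its minimum is $1/(1+S)$, attained at $\lambda_m=a_m/[(1-a_m^2)(1+S)]$.

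(b) Cauchy–Schwarz gives $\mathbb E[e_\lambda^2/\rho]\ge(\mathbb E|e_\lambda|)^2$. Given $Z$ and $T=t$, the residual is affine in the votes. Let $N_t$ be its conditional $L^2$ norm. Its second and fourth moments equal those under $\Pi_t$, so the derivation of (A.3) shows that its $L^1$ norm is at least $N_t/\kappa$.

The two conditional means differ by $\Delta|1-\lambda^\top\delta|$, and so $N_0+N_1\ge\Delta|1-\lambda^\top\delta|$. Also

$$N_1\ge\Delta\Big(\sum_m\lambda_m^2v_{1,m}\Big)^{1/2}\ge\Delta|\lambda^\top\delta|/\sqrt{A_1}.$$

Together these give $N_0+N_1\ge\Delta/(1+\sqrt{A_1})$. Now use $\mathbb E[|e_\lambda|\mid Z]\ge\min(q,1-q)(N_0+N_1)/\kappa$. ∎

### A.7 Proof of Proposition 2

Let $X=\sum_mX_m$, with $X_m$ as in Section A.6. Then $\mathbb EX=\beta$ and $\mathbb EX^2=c^2$. Hence $\mathbb E(1-\beta X/c^2)^2=1-\beta^2/c^2$.

The possible values of $|X|$ are spaced by two, and $c$ lies between the smallest and largest. Choose a variable $Y$ supported on two adjacent values with $\mathbb EY^2=c^2$. Its variance is at most one, so $(\mathbb EY)^2\ge c^2-1$. In the integer case take $Y=c$.

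If $|\beta|>\mathbb EY$, we are not in the integer case and the claimed bound is negative. Otherwise, let $X$ be $Y$ times an independent sign of mean $\beta/\mathbb EY$. Choose the erring generators uniformly given $X$, all independently of $T$. Exchangeability gives the required accuracies and agreement rates. Moreover,

$$B=\sum_y\sqrt{\mathbb P(X=y)\mathbb P(X=-y)}\ge\sqrt{1-\beta^2/(\mathbb EY)^2}.$$

Apply (A.1) and Lemma 1(a). ∎

### A.8 Proof of Proposition 3

The objective has the same value under every law in the class. It is coercive because both classes have full support under the fixed law, so a minimizer $u$ exists. The stated odds give $\ell=\sqrt{1+u^2}-(2T-1)u$. Lemma 1(b) proves the upper bound.

For the lower bound, keep the distribution of $\tilde T$ and set $\mathbb E[2T-1\mid\tilde T]=u/\sqrt{1+u^2}$. The first-order conditions say that this law has the original values of $\mathbb ET$ and $\mathbb E[T\tilde T_m]$. It therefore belongs to the class. Under this law, both the objective and $2\mathbb E\sigma$ equal $\mathbb E(1+u^2)^{-1/2}$. Apply Lemma 1(a). ∎

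### A.9 Proof of Theorem 4

(a) With $X$ as in Section A.7, majority vote can err only if $X\le0$. Since $X$ is an integer,

$$\mathbb P(X\le0)\le\mathbb P(X=0)+\tfrac12\big(\mathbb E|X|-\mathbb EX\big).$$

The vote distribution determines the law of $|X|$, and the accuracies determine $\mathbb EX$. The right side thus has the same value as under full independence. There it is at most $M\,\mathbb P(X\le0)\le M[4\alpha(1-\alpha)]^{M/2}$, by Chernoff's bound. Since $4\alpha(1-\alpha)=1/(1+s)$, Lemma 1(b) proves (a).

(b) Let $b$ be the $\mathrm{Binomial}(M,1-\alpha)$ mass function and $j_0$ a mode, so $b(j_0)\ge1/(M+1)$. Choose $K\in\{k,k+1\}$ with the parity of $M$, and let $\mathcal I=\{(M-K)/2,\dots,(M+K)/2\}$. For large $M$, the points $j_0$ and $M-j_0$ lie outside $\mathcal I$.

The Lagrange polynomials $l_i$ for the nodes $i\in\mathcal I$ satisfy, on $[0,M]$,

$$|l_i|\le(2M)^K/K!\le(2eM/K)^K=:C_M=e^{o(M)}.$$

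Writing $\mathbf 1_j$ for the unit mass at $j$, define

$$\nu=\mathbf 1_{M-j_0}-\mathbf 1_{j_0}-\sum_{i\in\mathcal I}\big(l_i(M-j_0)-l_i(j_0)\big)\mathbf 1_i .$$

This signed measure annihilates polynomials of degree at most $K$. It satisfies $\nu(M-j)=-\nu(j)$, because $l_{M-i}(M-j)=l_i(j)$.

Put $\varepsilon=\min_{i\in\mathcal I}b(i)/(2C_M)$. Stirling's formula gives $\varepsilon=(1+s)^{-M/2-o(M)}$. For large $M$, $w=b+\varepsilon\nu$ is therefore a probability mass function, with $w(j_0)\ge b(j_0)/2$ and $w(M-j_0)\ge\varepsilon$.

Independently of $T$, draw the number of errors from $w$ and place them uniformly. The first $k$ moments of this count are binomial, so exchangeability makes the errors $k$-wise independent with accuracy $\alpha$. A vote vector with $j$ ones has probability $[w(j)+w(M-j)]/[2\binom Mj]$. By antisymmetry of $\nu$, this is its probability under full independence. Finally,

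$$B^2=\Big(\sum_j\sqrt{w(j)w(M-j)}\Big)^2\ge\frac{\varepsilon}{2(M+1)}.$$

Apply (A.1) and Lemma 1(a). ∎

### A.10 Proof of Proposition 4

Let $\mu^*=\mathbb P(T=1\mid Z,\tilde T)$, $v=\mu^*(1-\mu^*)$, and $\tau=0.45/\sqrt n$. Wherever $\sqrt v\ge2\tau$, shift $\mu^*$ by $\tau\sqrt v$ in the direction that increases the moment, and call the result $\mu'$. By monotone convergence, the target increases by $\tau(\mathbb E\sigma-o(1))$.

The shift is at most $v/2$, so $\mu'(1-\mu')\ge v/2$. Each requested label therefore contributes Kullback–Leibler divergence at most $(\mu^*-\mu')^2/[\mu'(1-\mu')]\le2\tau^2$. By the chain rule and Pinsker's inequality, the two laws of the observations differ by at most $0.45$ in total variation.

Under the fixed law, the interval thus contains both targets with probability at least $0.9-0.45=0.45$. The claim follows because $0.45^2>1/5$. ∎
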